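# THE RANK LIMIT OF COUPLED TENSOR FACTORIZATION FOR HYPERSPECTRAL SUPER-RESOLUTION OF LINEAR MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled canonical polyadic decomposition (CPD) is known to recover a low-rank scene with generic factors from a hyperspectral image (HSI) and a multispectral image (MSI). A mixture of $R$ materials whose abundance maps have ranks $L_1,\dots,L_R$ has a decomposition with $F=\sum L_r$ terms. Its spectral factor has repeated columns, so that guarantee does not apply. We find how far the guarantee extends to such scenes in the noiseless case. If $\sum L_r^2$ exceeds the number $I_HJ_H$ of HSI pixels, an open set of scenes admits exact fits with arbitrarily large error. Almost every scene does once $\sum L_r(L_r+1)/2>I_HJ_H$. Conversely, with known degradation operators, almost every scene is recovered if $\sum L_r^2\le I_HJ_H$, provided that no $L_r$ exceeds half the shorter HSI side and the MSI meets an explicit size condition. For equal ranks the limit is then $F=\sqrt{RI_HJ_H}$, whereas the earlier guarantee for repeated columns required $F\le\min(I_H,J_H)$. The main tool is a generic partial uniqueness theorem that allows $F$ to exceed every dimension of the tensor.

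***Index Terms*** — Hyperspectral super-resolution, linear mixture model, tensor decomposition, partial uniqueness, identifiability

## 1. INTRODUCTION

Kanatsoulis, Fu, Sidiropoulos and Ma [1, 2] fuse an HSI and an MSI by fitting one CPD to both images. They prove that the super-resolution image is identifiable up to large ranks when the three factor matrices are drawn from a continuous distribution. In their model, every rank-one term has its own spectrum.

The linear mixture model, also recalled in [1], produces low tensor rank in a different way. A scene contains a few materials, and each has a low-rank abundance map [3, 4]. Many rank-one terms then share a spectrum, and the CPD is not unique. The image could nevertheless be identifiable. Prévost, Usevich, Comon and Brie [5, Cor. V.3] proved this when the rank is at most the shorter side of the HSI, and suggested that their condition could be relaxed.

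In this work, we determine how far it can be relaxed for generic mixtures. A material of abundance rank $L$ uses up $L^2$ HSI pixels, while $L$ generic terms use up only $L$. This count is necessary for almost sure recovery by either criterion of [1]. Under explicit size conditions it is also sufficient for the criterion with known operators. For the blind criterion, we prove sufficiency under the same conditions when there are no more materials than MSI bands, and we give an asymptotic version for many materials. For the image sizes in the experiments of [1] and ten materials of equal rank, almost sure recovery ends at rank 440. At the rank 750 used there, recovery fails almost surely.

## 2. PROBLEM STATEMENT AND BACKGROUND

Consider the scene

$$\underline Y_S=\sum_{r=1}^R(A_rB_r^T)\circ c_r=[\![A,B,C]\!]\in\mathbb R^{I_M\times J_M\times K_H}.\tag{1}$$

Here $A_r$ and $B_r$ have $L_r\ge1$ columns, $A=[A_1,\dots,A_R]$, and $B=[B_1,\dots,B_R]$. Column $f$ of $C$ is $c_{r(f)}$, where $r(f)$ is the material to which term $f$ belongs. We write

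$$F=\sum_rL_r,\qquad Q=\sum_rL_r^2,\qquad L=\max_rL_r .$$

The observations are $\underline Y_H=[\![P_1A,P_2B,C]\!]$, of size $I_H\times J_H\times K_H$, and $\underline Y_M=[\![A,B,P_MC]\!]$, of size $I_M\times J_M\times K_M$. The matrices $P_1,P_2,P_M$ are fixed, have full row rank, and have fewer rows than columns. To shorten notation we take $I_M\ge J_M$ and $I_H\ge J_H$. The size conditions below always refer to the longer and shorter side in this way.

**Coupled CPD.** For $\lambda>0$, the two criteria of [1] are

$$\min\ \|\underline Y_H-[\![P_1A',P_2B',Z]\!]\|^2+\lambda\|\underline Y_M-[\![A',B',P_MZ]\!]\|^2,\tag{2}$$

$$\min\ \|\underline Y_H-[\![A'',B'',Z]\!]\|^2+\lambda\|\underline Y_M-[\![A',B',P_MZ]\!]\|^2.\tag{3}$$

The unknowns are real matrices with $F$ columns. Criterion (3) is the blind one, since it does not use $P_1$ or $P_2$. A criterion *recovers* the scene if $[\![A',B',Z]\!]=\underline Y_S$ at every global minimizer. "Almost every scene" refers to Lebesgue measure on $(A,B,c_1,\dots,c_R)$.

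**Earlier Results.** When all $L_r=1$, the guarantee of [2] for (2) is

$$F\le\min\{2^{\lfloor\log_2(J_MK_M)\rfloor-2},\,I_HJ_H\}.$$

It rests on generic uniqueness of the CPD [6]. The result of [5] allows repeated spectra and is deterministic, but needs $F\le J_H$.

Ding *et al.* [4] analyze (1) under a different criterion, which forces the estimate to have the same block structure as the scene. For equal ranks they assume $RL\le I_HJ_H$, or $RL^2\le I_HJ_H$ in the blind case, together with further conditions of Kruskal type.

**Challenges.** Uniqueness of block-term decompositions [7, 8] is defined by comparison with decompositions having the same block sizes. A competitor in (2) may give each of its $F$ terms a new spectrum. Excluding this requires *partial uniqueness* of the CPD [9, 10]. The conditions for it that we know rely on full column rank or on Kruskal ranks. They do not reach ranks of order $J_MK_M$ when the two spatial sides are comparable. Moreover, the MSI cannot determine how each abundance map is divided into rank-one terms, so all such divisions must be controlled at once.

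## 3. PROPOSED ANALYSIS

### 3.1. Tensor Algebra Preliminaries

An $F$-term decomposition $[\![A',B',Z]\!]$ of a tensor of the form (1) is a *splitting* if, after permuting and rescaling its terms, $Z=C$ and $A_r'B_r'^T=A_rB_r^T$ for every $r$. When all $A_r,B_r$ have full column rank, the second condition means

$$A'=AG,\qquad B'=BG^{-T},\tag{4}$$

with $G$ invertible and block diagonal. The block sizes are always $L_1,\dots,L_R$.

**Definition 1.** A format $I\times J\times K$ with $I\ge J$ is *admissible* for $L_1,\dots,L_R$ in either of two cases:

- $F\le J$ and $K\ge2$.
- There are integers $g\ge2$ and $4\le k\le K$ such that

$$(g+1)\lceil F/J\rceil\le k,\qquad gL\le J,\qquad \frac{Q+kF}{\theta I}+d(2L+k)\le\theta J,\tag{5}$$

where $\theta=1-1/g$ and $d=\big\lceil\sqrt{1+R/(k-2)}\,\big\rceil$.

**Theorem 1.** *In an admissible format, for almost every $(A,B,c_1,\dots,c_R)$, every $F$-term decomposition of $\sum_r(A_rB_r^T)\circ c_r$ is a splitting. In particular, the tensor has rank $F$. This holds over $\mathbb R$ and over $\mathbb C$.*

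The case $F\le J$ is classical. The case (5) is the main technical contribution of this paper. The proof is in the Appendix.

### 3.2. Ambiguity as a Kernel

For $\tilde A\in\mathbb R^{I\times F}$ and $\tilde B\in\mathbb R^{J\times F}$ with $I\ge J$, define

$$\Phi(M)=\tilde AM\tilde B^T$$

on the $Q$-dimensional space of block diagonal matrices $M=\mathrm{diag}(M_1,\dots,M_R)$. An *ambiguity* is a nonzero $M\in\ker\Phi$ whose blocks are diagonalizable over $\mathbb R$.

**Lemma 1.**

*(a) If $2L\le J$ and $Q\le IJ$, then $\Phi$ is injective for almost every $(\tilde A,\tilde B)$.*

*(b) If $Q>IJ$, then on some nonempty open set of $(\tilde A,\tilde B)$ there is an ambiguity depending continuously on $(\tilde A,\tilde B)$.*

*(c) If $Q+F>2IJ$, then every $(\tilde A,\tilde B)$ has an ambiguity.*

Part (a) concerns the generic rank of the partitioned Khatri–Rao product, which goes back to [7]. Some bound on $L$ is needed, as $I=J=3$, $L_1=L_2=2$ shows. We therefore include a proof, which stratifies by rank in the manner of Schofield [11].

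*Proof.* (a) Work over $\mathbb C$. The annihilator of the image of $\Phi$ is

$$\mathcal N=\{X\in\mathbb C^{I\times J}:\tilde A_r^TX\tilde B_r=0\text{ for all }r\}.$$

Fix $X$ of rank $\rho$. The pairs $(\tilde A_r,\tilde B_r)$ with $\tilde A_r^TX\tilde B_r=0$ and $\mathrm{rank}(\tilde A_r^TX)=\tau\le\min(L_r,\rho)$ have codimension

$$(L_r-\tau)(\rho-\tau)+\tau L_r\ \ge\ L_r^2-(L_r-\rho/2)_+^2\ \ge\ (1-\pi)L_r^2,$$

where $\pi=(1-\rho/I)(1-\rho/J)$. The last step uses $2L_r\le J\le I$. The matrices of rank $\rho$ form a variety of dimension $(1-\pi)IJ$. For generic $(\tilde A,\tilde B)$, those lying in $\mathcal N$ therefore form a set of dimension at most $(1-\pi)(IJ-Q)$. Hence $\dim\mathcal N\le IJ-Q$, and $\Phi$ has rank $Q$.

(b) On a small open set where $\Phi$ has constant rank, choose a continuous nonzero $M\in\ker\Phi$. Shrink the set so that every $M_r$ has constant rank. Fix one point of it. By the singular value decomposition, there is an invertible block diagonal $H$ such that each $H_rM_r$ has $\mathrm{rank}\,M_r$ distinct nonzero real eigenvalues at that point. This property persists nearby and makes $H_rM_r$ diagonalizable over $\mathbb R$. Thus $HM$ is an ambiguity for $(\tilde AH^{-1},\tilde B)$, and these pairs fill an open set.

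(c) The symmetric block diagonal matrices form a space of dimension $(Q+F)/2>IJ$. It contains a nonzero element of $\ker\Phi$. ∎

### 3.3. Identifiability Issues

We first state the limit, which needs no size condition.

**Theorem 2.** *If $Q>I_HJ_H$, there is a nonempty open set of $(A,B)$ on which, for every choice of spectra, both (2) and (3) have zero-cost solutions with arbitrarily large reconstruction error. If $Q+F>2I_HJ_H$, this holds for almost every $(A,B)$.*

The next theorem shows that the first bound is attained.

**Theorem 3.** *Assume that the MSI format is admissible.*

*(i) If $2L\le J_H$ and $Q\le I_HJ_H$, then (2) recovers almost every scene. So does (3) if, in addition, $R\le K_M$.*

*(ii) If the HSI format is also admissible, then (2) and (3) both recover almost every scene.*

Consequently, for an admissible MSI and $2L\le J_H$,

$$\text{(2) recovers almost every scene}\iff\sum_rL_r^2\le I_HJ_H.\tag{6}$$

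*Proof of Theorem 2.* Take $\tilde A=P_1A$ and $\tilde B=P_2B$. Let $M=G\,\mathrm{diag}(\mu)G^{-1}$ be an ambiguity, with $G$ block diagonal, and let $w\in\ker P_M$. Then

$$[\![AG,\ BG^{-T},\ C+w\mu^T]\!]=\underline Y_S+(AMB^T)\circ w.\tag{7}$$

The extra term vanishes in the MSI because $P_Mw=0$, and in the HSI because $\Phi(M)=0$. So (7) has zero cost in both criteria. If $AMB^T\ne0$, scaling $w$ makes the error unbounded.

Fix $\tilde A,\tilde B$ and $M\neq0$. In suitable coordinates, $A$ and $B$ consist of $\tilde A$ and $\tilde B$ together with at least one free row each. Hence $AMB^T\ne0$ for almost every choice of the free rows. The first claim follows from Lemma 1(b) and continuity. The second follows from Lemma 1(c) and Fubini's theorem, the set in question being semialgebraic. ∎

*Proof of Theorem 3.* The degradation matrices are surjective, so preimages of null sets are null. Every global minimizer has zero cost. By Theorem 1 for the MSI, we may assume that $P_MZ=P_MC$ and that (4) holds. Then $[\![A',B',C]\!]=\underline Y_S$, and it suffices to prove $Z=C$.

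(i) In (2), the HSI equation becomes

$$(P_2B'\odot P_1A')(Z-C)^T=0,\tag{8}$$

where $\odot$ is the Khatri–Rao product. For each row $\mu^T$ of $Z-C$, this says that $\Phi(G\,\mathrm{diag}(\mu)G^{-1})=0$. Lemma 1(a) gives $\mu=0$.

In (3) with $R\le K_M$, the vectors $P_Mc_r$ are independent. Applying $P_M$ to the HSI equation gives $A_r''B_r''^T=\tilde A_r\tilde B_r^T$ for all $r$. Thus $A''=\tilde AH$ and $B''=\tilde BH^{-T}$ with $H$ block diagonal, and the same argument applies.

(ii) By Theorem 1 for the HSI, each column of $Z$ is a multiple of some $c_r$. The vectors $P_Mc_r$ are pairwise independent, so $P_MZ=P_MC$ forces $Z=C$. ∎

For equal ranks, admissibility can be replaced by simpler conditions.

**Corollary 1.** *Let all $L_r=L$.*

*(a) Suppose that $R\ge4I_H/J_H$, $J_M^2\ge12I_HJ_H$, $J_M\ge70K_M^2$ and $F\le J_M\lfloor K_M/4\rfloor$. Then (2) recovers almost every scene if and only if $F\le\sqrt{RI_HJ_H}$.*

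*(b) Fix $\varepsilon>0$. Consider a sequence of problems with $I_H/J_H$ bounded, $R\to\infty$, $R=o(J_H)$, $R=o(K_H^2)$ and $Q\le(1-\varepsilon)I_HJ_H$. Then the HSI format is eventually admissible. If the MSI format is admissible as well, (3) eventually recovers almost every scene.*

*Proof.* (a) The inequality $F\le\sqrt{RI_HJ_H}$ is equivalent to $Q\le I_HJ_H$, so necessity is Theorem 2. Assume that it holds. Then $2L\le J_H$, and it remains to check admissibility of the MSI when $F>J:=J_M$.

In that case $K_M\ge8$ and $L=Q/F<J/12$. Take $g=3$ and $k=K_M$, so that $\theta=2/3$. We have

$$\frac{Q}{\theta I_M}\le\frac J8,\qquad 2dL\le2L+2\sqrt{L^2+Q/6}\le0.456J.$$

Since $R\le F\le Jk/4$, we also have

$$\frac{kF}{\theta I_M}+dk\le\frac38k^2+2k+k\sqrt{J/3}\le0.08J.$$

The three bounds sum to less than $2J/3$, which gives (5).

(b) Fix $g$ with $\theta^2>1-\varepsilon$. Take $k=\lceil\kappa\sqrt R\,\rceil$ for a large constant $\kappa$. Then $L=O(J_H/\sqrt R)$, $F=O(J_H\sqrt R)$ and $d=O(R^{1/4})$. Eventually $k\le K_H$ and the first two conditions of (5) hold. The left side of the third is at most $(1-\varepsilon)J_H/\theta+o(J_H)$, which is eventually below $\theta J_H$. ∎

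By Theorem 2, the factor $1-\varepsilon$ in (b) cannot be replaced by $1+\varepsilon$.

**Scope of the obstruction.**

- The pre-processing of [1], which restricts the spectra to the signal subspace, does not remove it when that subspace has dimension above $K_M$. The vector $w$ in (7) can then be chosen inside the subspace.
- The construction survives adding a constant background $\mathbf 1\mathbf 1^T\circ c_0$ as one more term. This turns (1) into a mixture of $c_0$ and the $c_0+c_r$ with abundances summing to one.
- The failure can be detected. For an admissible MSI and almost every scene, (8) shows that a global minimizer of (2) is correct whenever $P_2B'\odot P_1A'$ has full column rank.

Our results concern the set of global minimizers. We make no claim about which minimizer an iterative algorithm finds.

## 4. NUMERICAL EXAMPLES

The experiments of [1] use, up to transposition, an HSI of size $152\times128\times187$ and an MSI of size $614\times512\times6$. They take $R=10$ for the matrix model and $F=750$ for the tensor model. Here $I_HJ_H=19456$. Table 1 evaluates the theorems for mixtures of these sizes. It describes model (1), not the Cuprite image itself.

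**Table 1:** Criterion (2) for ten materials of equal abundance rank.

| $L$ | $F$ | Outcome | Source |
|---|---|---|---|
| $\le12$ | $\le120$ | recovered almost surely | [5] |
| $\le44$ | $\le440$ | recovered almost surely | Theorem 3 |
| $45$ to $61$ | $450$ to $610$ | fails on an open set | Theorem 2 |
| $\ge62$ | $\ge620$ | fails almost surely | Theorem 2 |

The worked example of [1] has an HSI of size $150\times128\times130$ and an MSI of size $600\times512\times8$. Generic factors are guaranteed there up to $F=1024$. Take any $R\ge5$ materials of equal rank with $F\le1024$. We claim that (2) recovers almost every scene exactly when $RL^2\le19200$.

Necessity is Theorem 2. For sufficiency, note that $L\le61$, so $2L\le J_H$. With $g=3$ and $k=8$, condition (5) follows from $d(2L+8)\le272$. Divide the values of $R$ into ranges ending at $18,48,144,480$ and $1024$. On these ranges $(d,L)$ is at most $(2,61)$, $(3,31)$, $(5,19)$, $(9,7)$ and $(14,2)$, respectively, and each pair satisfies the inequality.

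For instance, 56 materials of rank 18 are recovered almost surely, at $F=1008$. Ten materials of rank 62 almost surely are not, at $F=620$.

## 5. CONCLUSION

For linear mixtures with low-rank abundance maps, the almost sure guarantee of coupled CPD cannot extend beyond $\sum L_r^2=I_HJ_H$. With known operators it reaches this bound exactly, provided that the MSI is admissible and $2L\le J_H$. In the window $I_HJ_H<Q\le2I_HJ_H-F$ we have proved failure on an open set only. The probability of failure there is left open.

## APPENDIX: PROOF OF THEOREM 1

We work over $\mathbb C$, and "generic" means outside a proper algebraic subset. The real statement follows, since the real points of such a subset have measure zero. The set of parameters where the theorem fails is constructible. It therefore suffices to fix generic spectra and prove the claim for generic $(A,B)$. The rank statement follows because a splitting has no zero term.

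We use the following fact twice. If an analytic family of matrices $N(\epsilon)$ has constant rank near $0$, then

$$\dot N(0)\ker N(0)\subseteq\mathrm{im}\,N(0).\tag{9}$$

To see this, extend a kernel vector to an analytic family $v(\epsilon)$ and differentiate $N(\epsilon)v(\epsilon)=0$.

**The case $F\le J$.** For a linear functional $\gamma$, put $D_\gamma=\mathrm{diag}(\gamma(c_{r(f)}))$ and $D'_\gamma=\mathrm{diag}(\gamma(z_f))$. Then $AD_\gamma B^T=A'D'_\gamma B'^T$. This matrix has rank $F$ for a generic $\gamma=\gamma_0$. Hence $A'=AG$ with $G$ invertible, and

$$D_\gamma D_{\gamma_0}^{-1}=GD'_\gamma D_{\gamma_0}'^{-1}G^{-1}\quad\text{for all }\gamma.$$

The joint eigenspaces on the left are the material blocks. After permuting and rescaling, $G$ is thus block diagonal and $Z=C$. Then $B'=BG^{-T}$.

**Reduction to $K=k$.** Now assume (5), and suppose that the theorem holds for $K=k$. For generic parameters, it applies after a generic projection $\mathbb C^K\to\mathbb C^k$. Given a decomposition, choose such a projection that also preserves non-proportionality among the finitely many $c_r$ and $z_f$. The projected decomposition is a splitting, and hence so is the original one.

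From now on, $U=\mathbb C^I$, $V=\mathbb C^J$ and $W=\mathbb C^k$. Any $k$ or fewer of the $c_r$ are independent.

### A.1. The Spatial Factors

Let $S\subset V\otimes W$ be the span of the $b_f\otimes c_{r(f)}$. Let $T\subset U\otimes W$ be the span of the $a_f\otimes c_{r(f)}$.

**Lemma 2.** *For generic $(A,B)$:*

*(a) $\dim S=\dim T=F$, and $S\cap(V\otimes c_r)=\mathrm{range}(B_r)\otimes c_r$ for all $r$.*

*(b) $\dim(T\cap(U\otimes w))\le I/g$ for every nonzero $w\in W$.*

*(c) For all subspaces $S^+\supseteq S$ and $T^+\supseteq T$ of dimensions $F+s$ and $F+t$,*

$$\dim(U\otimes S^++T^+\otimes V)\ge F(I+J)-Q+\theta Is+\theta Jt-st.$$

*Proof.* On the open set where $\dim S=\dim T=F$, each property is Zariski open. Indeed, a violation is a closed condition involving a witness, $[w]$ or $(S^+,T^+)$, in a projective variety. So one example suffices. We specialize to coordinate vectors, as is usual for secant varieties [6, 12].

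Take $a_f=e_{f\bmod I}$ and $b_f=e_{f\bmod J}$. Material $r$ occupies $L_r$ cyclically consecutive rows and $L_r$ cyclically consecutive columns. Each row and each column carries at most $q=\lceil F/J\rceil$ materials. Let $W_x$ and $W'_y$ be the spans of the spectra in row $x$ and in column $y$. Then

$$T=\bigoplus_xe_x\otimes W_x,\qquad S=\bigoplus_ye_y\otimes W'_y.$$

Since $q+1\le k$, part (a) follows.

Since $gL\le I$, the rows $x,x+L,\dots,x+(g-1)L$, taken modulo $I$, carry disjoint sets of materials. Since $(g+1)q\le k$, their spaces form a direct sum, both in $W$ and modulo any $W'_y$. In particular, at most one of them contains a given $w\ne0$. Averaging over $x$ gives (b).

For (c), fix $s$ and $t$. The violating pairs form a projective variety that is preserved by the diagonal torus of $GL(U)\times GL(V)$. By Borel's fixed point theorem, it suffices to check the fixed pairs. These have the form

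$$T^+=\bigoplus_x e_x\otimes E_x,\qquad S^+=\bigoplus_y e_y\otimes E'_y.$$

Put $t_x=\dim(E_x/W_x)$ and $s_y=\dim(E'_y/W'_y)$. Let $\tau_{xy}\le t_x$ and $\sigma_{xy}\le s_y$ be the dimensions of the images of $E_x$ and $E'_y$ modulo $W_x+W'_y$. These images intersect in dimension at most $\min(t_x,s_y)\le t_xs_y$. The dimension in (c) is therefore

$$\sum_{x,y}\dim(E_x+E'_y)\ge\sum_{x,y}\big[\dim(W_x+W'_y)+\sigma_{xy}+\tau_{xy}-t_xs_y\big].$$

Counting materials, the first terms on the right sum to $F(I+J)-Q$.

Next, $s_y-\sigma_{xy}$ is the dimension of the intersection of $E'_y/W'_y$ with the image of $W_x$. By the direct sum property, these numbers add up to at most $s_y$ over each group of $g$ rows above. Averaging gives $\sum_x\sigma_{xy}\ge\theta Is_y$. In the same way, $\sum_y\tau_{xy}\ge\theta Jt_x$. Summing proves (c). ∎

### A.2. The Spectra

Kruskal's permutation lemma [13] compares two sets of vectors by testing them with linear forms. We test them with matrices of linear forms. We need two published results.

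- [14, Thm. 1.3]: For $k\ge4$ and $d\ge2$, the hypersurfaces in $\mathbb P^{k-1}$ defined by determinants of $d\times d$ matrices of linear forms make up a family of dimension $(k-2)d^2+1$.
- The trisecant lemma [15, Prop. 2.6]: If an irreducible projective variety has codimension at least $R$ in its linear span, then the span of $R$ general points of it contains no other point of it.

**Lemma 3.** *Let $k\ge4$ and $1\le R\le(k-2)(d^2-1)$, and let $c_1,\dots,c_R\in W$ be generic. For every finite set $\mathcal Z\subset W$ disjoint from the lines $\mathbb Cc_r$, there is a linear map $\Gamma:W\to\mathbb C^{d\times d}$ that is singular at every $c_r$ and invertible at every $z\in\mathcal Z$.*

*Proof.* For a linear map $\Gamma$, let

$$\mathcal X_\Gamma=\{[z\otimes u\otimes v]:u^T\Gamma(z)=0,\ \Gamma(z)v=0\}.$$

For generic $\Gamma$, the locus of corank $\kappa$ in $\mathbb P^{k-1}$ is empty or smooth of codimension $\kappa^2$. The hypersurface $\det\Gamma=0$ is thus singular only in codimension at least four in $\mathbb P^{k-1}$, so it is reduced and irreducible.

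The variety $\mathcal X_\Gamma$ is locally cut out by $2d-1$ equations in $\mathbb P^{k-1}\times\mathbb P^{d-1}\times\mathbb P^{d-1}$. Each of its components therefore has dimension at least $k-2$. Its part of corank $\kappa$ has dimension at most $k-2-(\kappa-1)^2$. Hence the corank-one part is dense, and $\mathcal X_\Gamma$ is irreducible of dimension $k-2$.

The differential of $\Gamma\mapsto\det\Gamma$ sends $\dot\Gamma$ to the form $\mathrm{tr}(\mathrm{adj}\,\Gamma(z)\,\dot\Gamma(z))$. By [14], it has rank $(k-2)d^2+2$ at a generic $\Gamma$. At a point of corank one, this form equals a nonzero multiple of $u^T\dot\Gamma(z)v$. So $\dot\Gamma$ annihilates $\mathcal X_\Gamma$ exactly when its image is a multiple of $\det\Gamma$. It follows that $\mathcal X_\Gamma$ spans a projective space of dimension $(k-2)d^2$. Its codimension there is $(k-2)(d^2-1)\ge R$.

Consider the tuples $(\Gamma,c_1,\dots,c_R)$ with $\Gamma$ generic and every $\Gamma(c_r)$ of corank one. They form an irreducible variety, because it is smooth over an open set of maps $\Gamma$, with irreducible fibers. Let $p_r\in\mathcal X_\Gamma$ be the point over $c_r$. By the trisecant lemma, on a dense open subset $\mathcal O$ the $p_r$ are independent and their span contains no other point of $\mathcal X_\Gamma$.

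Up to scale, the $p_r$ are the differentials of the equations $\det\Gamma(c_r)=0$ with respect to $\Gamma$. Their independence makes $\mathcal O\to W^R$ a submersion. Generic spectra therefore have a nonempty fiber $\mathcal G$. It is a manifold whose tangent space is the annihilator of the $p_r$.

Choose $\Gamma\in\mathcal G$ maximizing $\sum_{z\in\mathcal Z}\mathrm{rank}\,\Gamma(z)$. Each of these ranks is then constant near $\Gamma$ in $\mathcal G$. Suppose that some $\Gamma(z)$ has nonzero left and right null vectors $u$ and $v$. By (9), $u^T\dot\Gamma(z)v=0$ for every tangent vector $\dot\Gamma$. Then $[z\otimes u\otimes v]\in\mathcal X_\Gamma$ lies in the span of the $p_r$, a contradiction. ∎

We fix generic spectra for which Lemma 3 applies to every nonempty subset of the materials.

### A.3. Comparing Two Decompositions

Let $[\![A',B',Z]\!]=[\![A,B,C]\!]$ have $F$ terms. A zero term can be rewritten with a nonzero spectrum, so assume that every $z_f\ne0$. After rescaling, each $z_f$ either equals some $c_r$ or is *free*. A free $z_f$ lies on none of the lines $\mathbb Cc_r$ and has one specified coordinate equal to 1. There are finitely many such patterns.

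Fix a pattern, with $L'_r$ terms of spectrum $c_r$ and $n$ free terms. Put

$$\delta_r=(L_r-L'_r)_+,\qquad m=\sum_r\delta_r.$$

Since $n=\sum_r(L_r-L'_r)$, we have $n\le m$.

Let $\mathcal V$ be the variety of all solutions $(A,B,A',B',Z)$ with this pattern. Its ambient space has dimension $2F(I+J)+n(k-1)$. Components that do not project dominantly to $(A,B)$ can be ignored. Let $\mathcal V_0$ be a dominant component, and work at a general point of it, lying on no other component. Define

$$S^+=S+\mathrm{span}\{b'_f\otimes z_f\},\qquad T^+=T+\mathrm{span}\{a'_f\otimes z_f\},$$

with dimensions $F+s$ and $F+t$. We show that $s=t=m=0$.

**Step 1: $s$ and $t$ are small.** We use a tangent space count in the style of Terracini. Every component of a fiber of $(A'_r,B'_r)\mapsto A'_rB_r'^T$ has dimension at least $\min(L'_r,J)^2\ge(L_r-\delta_r)^2$. Each free term contributes at least one more dimension in the same way. By dominance,

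$$\dim\mathcal V_0\ge F(I+J)+\sum_r(L_r-\delta_r)^2+n.$$

The image of the Jacobian of the equations of $\mathcal V$ contains $U\otimes S^++T^+\otimes V$. Therefore

$$\dim\mathcal V_0\le2F(I+J)+n(k-1)-\dim(U\otimes S^++T^+\otimes V).$$

Combining the two bounds gives

$$\dim(U\otimes S^++T^+\otimes V)\le F(I+J)-Q+\eta,$$

where $\eta=\sum_r(2L_r\delta_r-\delta_r^2)+(k-2)n$. Note that $\eta<Q+kF$ and $\eta\le(2L+k)m$.

Apply Lemma 2(c) to the pairs $(S^+,T)$ and $(S,T^+)$. This gives $\theta Is\le\eta$ and $\theta Jt\le\eta$. By (5),

$$s<\theta J-d(2L+k),\qquad t<\theta I.\tag{10}$$

Applying Lemma 2(c) to $(S^+,T^+)$ gives

$$\theta Is+\theta Jt-st\le(2L+k)m.\tag{11}$$

**Step 2: the two decompositions agree on larger spaces.** Define the spaces of relations

$$\mathcal A=\Big\{(\alpha,\alpha'):\sum_f\alpha_fb_f\otimes c_{r(f)}=\sum_f\alpha'_fb'_f\otimes z_f\Big\},$$

$$\mathcal B=\Big\{(\beta,\beta'):\sum_f\beta_fa_f\otimes c_{r(f)}=\sum_f\beta'_fa'_f\otimes z_f\Big\}.$$

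Their dimensions are $F-s$ and $F-t$. We claim that, on $\mathcal A\times\mathcal B$,

$$\sum_f\alpha_f\beta_f\,c_{r(f)}=\sum_f\alpha'_f\beta'_f\,z_f.\tag{12}$$

Let $w$ be the difference of the two sides, and take any $u\in U$. Replace $(A,A')$ by $(A+\epsilon u\alpha^T,A'+\epsilon u\alpha'^T)$. The two tensors stay equal, so this is a line in $\mathcal V$. It passes through our point and hence lies in $\mathcal V_0$.

Along this line, let $N(\epsilon)$ be the matrix with columns $a_f\otimes c_{r(f)}$ and $-a'_f\otimes z_f$. Its rank is constant near $0$, because our point is general in $\mathcal V_0$. We have

$$\ker N(0)=\mathcal B,\qquad \mathrm{im}\,N(0)=T^+,\qquad \dot N(0)(\beta,\beta')=u\otimes w.$$

By (9), $U\otimes w\subseteq T^+$. If $w\ne0$, Lemma 2(b) gives $t\ge\theta I$, contrary to (10). This proves (12).

**Step 3: $m\le d(s+t)$.** Assume that $m>0$. By Lemma 3, choose $\Gamma$ singular at the $c_r$ with $\delta_r>0$, and invertible at the other $c_r$ and at all free $z_f$.

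Applying $\Gamma$ to (12) gives two expressions for one bilinear form on $(\mathcal A\otimes\mathbb C^d)\times(\mathcal B\otimes\mathbb C^d)$. By the left expression, its rank is at most $\sum_f\mathrm{rank}\,\Gamma(c_{r(f)})$.

By Lemma 2(a), the maps $(\alpha,\alpha')\mapsto\alpha'$ and $(\beta,\beta')\mapsto\beta'$ are injective. The right expression is thus the restriction of $\mathrm{diag}(\Gamma(z_1),\dots,\Gamma(z_F))$ to subspaces of codimensions $ds$ and $dt$. Its rank is at least $\sum_f\mathrm{rank}\,\Gamma(z_f)-d(s+t)$. Comparing the two bounds,

$$m\le\sum_r\delta_r\,\mathrm{corank}\,\Gamma(c_r)\le d(s+t).$$

**Step 4: conclusion.** Substituting this bound in (11) gives

$$s\,[\theta I-d(2L+k)]+t\,[\theta J-d(2L+k)-s]\le0.$$

Both brackets are positive by (10). Hence $s=t=0$, and then $m=0$. So there are no free terms, $L'_r=L_r$ for all $r$, and $Z=C$ after a permutation.

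Since $s=0$, Lemma 2(a) gives $B'_r=B_rH_r$ for some matrices $H_r$. Therefore

$$\sum_r\big((A'_rH_r^T-A_r)B_r^T\big)\circ c_r=0.$$

The vectors $b_f\otimes c_{r(f)}$ are independent, so $A'_rH_r^T=A_r$. Thus $A'_rB_r'^T=A_rB_r^T$ for every $r$. These equations hold at a general point of $\mathcal V_0$, and hence on all of it. Every dominant component of every pattern therefore consists of splittings. ∎
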